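# The Price of Stable TopK Codes: A Sharp Trade-off between Support Flips and Prompt Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt decoder reads the intention of a prompt from a TopK sparse code of the response. Its known guarantee of artifact suppression depends on the probability that an artifact *flips* the active set. We ask how small this probability can be when the code is informative. Suppose the intention has a Gaussian component, perturbed by artifacts of relative size $\sigma\le1$. For every encoder of width $k$ and every decoder, the probability of decoding $R\ge 6K$ dimensions without a flip is at most
$$5\exp\Big(-cR\big(\sigma/\sqrt{\log k}+\sigma^2\big)\Big).$$
Suitable encoders with linear decoders attain this exponent, up to a constant factor, when $k\ge K^2$ is large and $\log k\lesssim R\lesssim K\log k$. The tolerable artifact size is then of order $\sqrt{\log k}/R$, whereas Gaussian isoperimetry only bounds it by $1/\sqrt R$. The proof rests on a new dimension-free small-set expansion inequality for polyhedra with few facets. The same inequality gives a new lower bound for locality-sensitive hashing.

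## 1 Introduction

Reward models often respond to features, such as length or flattery, that have little to do with the prompt. The CARP framework of Y. Lu et al. (2026) counters this with a prompt decoder. A TopK sparse autoencoder encodes the response, and a linear map predicts the prompt embedding from the code. The prediction error, called the Semantic Alignment Score (SAS), regularizes the reward model.

The analysis of CARP compares the features selected from the response with those that the intention alone would select. A disagreement is a *flip*. The learned decoder is bounded within $O(\varepsilon+p_{\rm flip})$ of an artifact-free one, where $\varepsilon$ is a sampling error and $p_{\rm flip}$ is the flip probability. A margin assumption then makes $p_{\rm flip}$ small.

However, an encoder can avoid flips by always selecting the same features, and it then passes on only $K$ fixed linear measurements. To pass on more, its active set must vary with the intention. This raises a question: **how small can the flip probability be for an encoder from which the prompt can be decoded?**

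Standard tools miss the answer by a polynomial factor. An active set that carries $R$ dimensions of information must typically have probability $e^{-\Omega(R)}$. A halfspace of that Gaussian measure tolerates noise of size $R^{-1/2}$, and it has only one facet. We show that polyhedra with few facets cannot typically be this stable when they have to fit together into a partition.

We make three contributions.

- We bound the probability of decoding without a flip, for every TopK encoder and every measurable decoder (Theorem 1). A construction with a linear decoder matches the exponent at every noise level $\sigma\le 1$ (Theorem 2).
- We prove a small-set expansion inequality for disjoint polyhedra with at most $m$ facets each (Theorem 3). Its exponent is linear in the noise, where the hypercontractive exponent is quadratic.
- We deduce that rare flips require width $\exp(\Omega(\sigma^2R^2))$. We also deduce that hashing with $m$-facet buckets and approximation factor $r$ has exponent $\Omega(1/(r\sqrt{\log m}))$, however many buckets it uses.

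## 2 Related Work

**Stability of Sparse Codes.** TopK autoencoders were introduced by Makhzani and Frey (2014) and scaled to language models by Gao et al. (2025). Huang et al. (2026) find empirically that a larger active budget improves reconstruction but crowds the selection boundary. They also find that a global margin penalty substantially worsens reconstruction. Chaudhry et al. (2026) obtain Lipschitz stability with a different encoding objective. Our bound holds for every TopK encoder, however it was trained.

**Noise Stability and Hashing.** Hypercontractivity (Nelson, 1973) and the theorem of Borell (1985) bound the noise stability of a set in terms of its measure. O'Donnell et al. (2014) prove the optimal lower bound $1/r^2$ for unrestricted Euclidean hashing. Andoni et al. (2015) give a finer bound on the sphere in terms of the *number of cells*. Z. Lu (2026) determines the sharp asymptotic stability of partitions into many equal cells. Our parameter is the number of *facets per cell*, which can be exponentially smaller than the number of cells.

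**Polyhedra with Few Facets.** Nazarov's inequality bounds their Gaussian surface area from above (see Klivans et al., 2008). The closest result in our direction is due to Ball, Böröczky and Naor (2025). They show that a unit-volume polytope in $\mathbb R^n$ with $m$ facets has surface area $\Omega(n/\sqrt{1+\log(m/n)})$. Theorem 3 is a Gaussian counterpart that holds at finite noise and does not involve the dimension.

From their proof we take the idea, which goes back to Lindelöf, of comparing polyhedra with the same normals. The use of Šidák's inequality for such polyhedra follows Gluskin (1989). Bounding a log-concave overlap by its tangent follows Schmuckenschläger (1992). The new steps are a comparison polyhedron adapted to the cell (Lemma 1) and a tangent taken at a dilate of the cell.

## 3 Flip Probability of Informative TopK Codes

### 3.1 Prompt Decoding Model

**Setup.** Fix $1\le K<k$ and an encoder $P\in\mathbb R^{k\times d}$. For $v\in\mathbb R^k$, let $J(v)$ index its $K$ largest absolute entries, with ties broken by index. Let $I_J$ be the coordinate projection onto $J$. Logarithms are natural. The objects of CARP are:

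- **Embeddings:** the prompt $x$ and the response $y=f(w)+g(z)$, with intention $w$ and artifact $z$.
- **Ideal and realized supports:** $J_w=J(Pf(w))$ and $J_y=J(Py)$.
- **Code:** $u=I_{J_y}Py$.
- **Score:** $\mathrm{SAS}=\|D(u)-x\|^2$. CARP takes the decoder $D$ to be affine; we allow any measurable $D$.

**Assumption 1 (Gaussian Component).** There are independent $X,Z\sim\mathcal N(0,I_n)$, and a random element $\omega$ independent of $(X,Z)$, such that
$$x=x_0(\omega)+BX,\qquad f(w)=f_0(\omega)+AX,\qquad g(z)=g_0(\omega)+\sigma AZ,$$
where $\|B\|_{\rm op}\le1$ and $0<\sigma\le1$.

The matrix $A$ and the law of $\omega$ are arbitrary. Thus $\omega$ can hold discrete topics, non-Gaussian artifacts, and any part of the intention that artifacts do not touch. The *isotropic model* is the case $x=f(w)=X$ and $g(z)=\sigma Z$.

**Definition 1 (Flip and Gain).** A flip is the event $J_y\ne J_w$, and $p_{\rm flip}$ is its probability. The decoding gain is
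$$G=\|x-x_0(\omega)\|^2-\mathrm{SAS}.$$

The gain is the improvement in score over predicting $x_0(\omega)$. In the isotropic model, recovering $R$ fixed coordinates of the prompt gives mean gain $R$.

### 3.2 The Trade-off between Flips and Decoding

Write
$$\psi(\sigma,k)=\frac{\sigma}{\sqrt{\log k}}+\sigma^2 .$$

**Theorem 1 (Decoding Forces Flips).** There is an absolute constant $c_0>0$ with the following property. Under Assumption 1, for every encoder, every decoder and every $R\ge6K$,
$$\Pr(J_y=J_w,\ G\ge R)\le5\exp\big(-c_0R\,\psi(\sigma,k)\big).$$

**Theorem 2 (Matching Encoders).** There are absolute constants $c_1,C_1,k_0>0$ with the following property. Suppose
$$k\ge\max(K^2,k_0),\qquad c_1\log k\le R\le c_1K\log k,\qquad d\ge C_1R.$$
In the isotropic model, for each $\sigma\in(0,1]$, some encoder and some linear decoder satisfy
$$\Pr(J_y=J_w,\ G\ge R)\ge\tfrac1{25}\exp\big(-C_1R\,\psi(\sigma,k)\big).$$

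A condition $R\gtrsim K$ is needed in Theorem 1. In the isotropic model, an encoder with $K$ coordinate rows and all other rows zero almost surely never flips, and it allows mean gain $K/(1+\sigma^2)$. At the other end, $K\log k$ is the capacity of the code: the proof shows that a gain $R\ge64K\log k$ has probability at most $e^{-R/64}$, with or without flips.

### 3.3 Small-Set Expansion for Polyhedra

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$, and let $U,V\sim\gamma$ be independent. The notation $U\pm\tau V\in C$ means that both points lie in $C$. An *$m$-polyhedron* is a set defined by at most $m$ affine inequalities, strict or weak.

**Definition 2 (Noise Stability).** For $0<\tau\le1$, let
$$S_\tau(C)=\Pr\Big(\frac{U\pm\tau V}{\sqrt{1+\tau^2}}\in C\Big).$$
The two points are standard Gaussian vectors with correlation $(1-\tau^2)/(1+\tau^2)$.

Hypercontractivity gives $S_\tau(C)\le\gamma(C)^{1+\tau^2}$ for every measurable $C$. So disjoint sets, each of measure at most $e^{-H}$, satisfy
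$$\sum_C S_\tau(C)\le e^{-\tau^2H}.\tag{1}$$

**Theorem 3 (Polyhedral Small-Set Expansion).** Let $0<\tau\le1$.

(a) Let $\ell\ge1$ and $\eta=\tau/(3\sqrt\ell)$. Every $m$-polyhedron $C$ satisfies
$$\Pr(U\pm\tau V\in C)\le \exp(2\eta me^{-\ell})\,\Pr\big((1+\eta)U\in C\big)^{1+\eta}.$$

(b) Let $H>0$. Every countable family of disjoint $m$-polyhedra, each of measure at most $e^{-H}$, satisfies
$$\sum_CS_\tau(C)\le\exp\left(-\frac{\tau H}{8\sqrt{\log(4+4m/H)}}\right).$$

The dilation in (a) is what makes the inequality true for distant halfspaces. It is the same for all cells and so preserves disjointness, which gives (b). Different cells may have unrelated normals.

Two examples show that the larger of the exponents in (1) and (b) has the right order. The orthants of $\mathbb R^m$ have $H=m\log2$ and total stability $(1-\frac2\pi\arctan\tau)^m$. The signed TopK cells of the identity encoder, for large $k\ge K^2$, have $m\le k^2$ and $H\asymp K\log k$. By Lemma 4, their total stability is at least $\frac16e^{-O(H\psi(\tau,k))}$.

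Theorem 3 is proved in Appendix A, Theorem 1 in Appendix B, and Theorem 2 in Appendix C.

## 4 Consequences

### 4.1 Prompt Decoders

Theorem 1 gives $p_{\rm flip}\ge\Pr(G\ge R)-5e^{-c_0R\psi(\sigma,k)}$, and hence the following.

**Corollary 1 (Width Needed for Rare Flips).** If $R\ge6K$, $\Pr(G\ge R)\ge\frac12$ and $p_{\rm flip}\le\frac14$, then
$$\sigma\le\frac{\log 20}{c_0}\cdot\frac{\sqrt{\log k}}R,\qquad\text{that is,}\qquad k\ge\exp\big(\Omega(\sigma^2R^2)\big).$$

**Polynomial Width.** Take the isotropic model with $K\le d/12$ and $k=d^{O(1)}$. Suppose the gain is at least $d/2$ with probability tending to one. Then $p_{\rm flip}\to1$ whenever $\sigma\gg\sqrt{\log d}/d$. This includes $\sigma=d^{-3/4}$, where the whole artifact vector is much shorter than a typical single coordinate of the intention.

**Comparison with Isoperimetry.** Inequality (1) yields only the term $\sigma^2R$, and hence only $\sigma=O(R^{-1/2})$. No bound that ignores the width can do better. Indeed, Theorem 2 with $K=1$ and $R=c_1\log k$ gives constant probability at $\sigma=R^{-1/2}$.

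### 4.2 Hashing with Polyhedral Buckets

**Corollary 2 (Hashing Lower Bound).** Let $m\ge3$ and $r>1$. Consider a random partition of $\mathbb R^d$ into countably many $m$-polyhedra. Suppose that points at distance at most $1$ share a cell with probability at least $p_1$, and points at distance at least $r$ do so with probability at most $p_2$. Then, with $\delta=e^{-d/50}$,
$$(1-\delta)\,p_1\le\big(e^2(p_2+\delta)\big)^{1/(6r\sqrt{\log m})}.$$

For fixed $r$ and $m$, as $p_2\to0$ with $p_2\ge\delta$, this gives
$$\frac{\log(1/p_1)}{\log(1/p_2)}\ge\frac1{6r\sqrt{\log m}}-o(1).$$
This exceeds the general bound $1/r^2$ once $r>6\sqrt{\log m}$. An exponent $O(1/r^2)$ therefore needs buckets with $e^{\Omega(r^2)}$ facets. The corollary applies, for example, when the buckets are the leaves of a depth-$m$ tree of adaptive linear comparisons.

## 5 Conclusion and Future Discussion

The flip probability of a TopK encoder is tied to what its code can convey. Beyond the first $O(K)$ dimensions, each decoded dimension costs a factor $e^{-\Theta(\psi(\sigma,k))}$ in the probability of keeping the active set. Width helps only through $\sqrt{\log k}$. A guarantee of artifact suppression for informative encoders must therefore either allow flips or keep artifacts out of the decoded directions. The sharp constant in Theorem 3 remains open, as does the exact TopK exponent when $k=K^{1+o(1)}$.

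## 6 Limitations

First, Theorem 1 concerns the Gaussian part of the intention that is exposed to artifacts. It places no restriction on well-separated discrete intentions. We have not tested Assumption 1 on language-model embeddings, and the constants are not tuned for deployed encoders.

Second, frequent flips need not damage the fitted decoder. In the isotropic model $\mathbb E[x\mid y]=y/(1+\sigma^2)$, and TopK is homogeneous. The population least-squares decoder is therefore the artifact-free one divided by $1+\sigma^2$, for every encoder. Our result limits what can be certified through $p_{\rm flip}$. It does not contradict the experiments of CARP.

## References

- A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn, L. Schmidt. 2015. Practical and optimal LSH for angular distance. *NeurIPS*.
- K. Ball, K. J. Böröczky, A. Naor. 2025. Approximate isoperimetry for convex polytopes. arXiv:2509.13898.
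- C. Borell. 1985. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70.
- H. J. Brascamp, E. H. Lieb. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- F. Chaudhry, K. Yano, A. Monod. 2026. Feature starvation as geometric instability in sparse autoencoders. arXiv:2605.05341.
- K. Davidson, S. Szarek. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- L. Gao et al. 2025. Scaling and evaluating sparse autoencoders. *ICLR*.
- E. Gluskin. 1989. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64.
- Z. Huang, B. Jiang, J. Liu, Z. Tan, Q. Mao. 2026. Active budget can kill sensitivity: Diagnosing and repairing TopK sparse autoencoder reliability. arXiv:2609.37857.
- S. Karlin, F. Proschan, R. Barlow. 1961. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11.
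- A. Klivans, R. O'Donnell, R. Servedio. 2008. Learning geometric concepts via Gaussian surface area. *FOCS*.
- Y. Lu, Z. Yang, L. Pan, Z. Chu. 2026. Robust reward modeling for large language models via causal decomposition. arXiv:2604.13833.
- Z. Lu. 2026. Symmetry breaking and phase transitions in Gaussian noise stability. arXiv:2612.31389.
- A. Makhzani, B. Frey. 2014. k-sparse autoencoders. *ICLR*.
- E. Nelson. 1973. The free Markoff field. *J. Funct. Anal.* 12.
- R. O'Donnell, Y. Wu, Y. Zhou. 2014. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Trans. Comput. Theory* 6.
- A. Prékopa. 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- M. Schmuckenschläger. 1992. The distribution function of the convolution square of a convex symmetric body in $\mathbb R^n$. *Israel J. Math.* 78.
- Z. Šidák. 1967. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.
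- T. Zhang. 2002. Covering number bounds of certain regularized linear function classes. *JMLR* 2.

## A Derivation of Polyhedral Small-Set Expansion

Besides (1), the appendices use the following published facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A probability measure with a log-concave density relative to $\gamma$ has covariance $\preceq I$ (Brascamp and Lieb, 1976).
- **(F3)** A symmetric log-concave real random variable $\zeta$ satisfies $\mathbb E\zeta^2\le2(\mathbb E|\zeta|)^2$ (Karlin et al., 1961).
- **(F4)** Centered jointly Gaussian variables satisfy $\Pr(|\zeta_i|\le t_i\ \forall i)\ge\prod_i\Pr(|\zeta_i|\le t_i)$ (Šidák, 1967).
- **(F5)** A $K\times d$ standard Gaussian matrix has operator norm above $\sqrt K+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

We also use $\Pr(|\zeta|>t)\le e^{-t^2/2}$ for standard normal $\zeta$, and $\mathbb Ee^{t\chi_j^2}=(1-2t)^{-j/2}$ for $t<1/2$.

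**Lemma 1 (Comparison Polyhedron).** Let $v_1,\dots,v_m\in\mathbb R^n\setminus\{0\}$, let $a_1,\dots,a_m\ge0$, and let $\ell\ge1$. Put
$$N(\xi)=\sum_ia_i|\langle v_i,\xi\rangle|,\qquad \lambda=-\log\mathbb Ee^{-N(V)}.$$
There is $t\in\mathbb R^m$ such that
$$\sum_ia_it_i\le2\sqrt\ell\,\lambda,\qquad\gamma\{\xi:|\langle v_i,\xi\rangle|\le t_i\ \forall i\}\ge\exp(-\lambda-2me^{-\ell}).$$

**Proof of Lemma 1.** Let $\nu$ be the symmetric log-concave probability measure $e^{\lambda-N}\gamma$. Let $\Sigma\succ0$ be its covariance. Put $W=\mathbb E_\nu N$ and $\tilde\nu=\mathcal N(0,\Sigma)$.

**Step 1 (The measure $\gamma$ dominates $e^{-\lambda}\tilde\nu$).** The function $N$ is Lipschitz, and $\langle\xi,\nabla N(\xi)\rangle=N(\xi)$ almost everywhere. Integration by parts gives
$$n=\mathbb E_\nu\langle\xi,\xi+\nabla N(\xi)\rangle=\operatorname{tr}\Sigma+W.$$
Since $\mathrm{KL}(\nu\|\tilde\nu)\ge0$,
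$$\lambda-W=\mathrm{KL}(\nu\|\gamma)\ge\mathbb E_\nu\log\frac{d\tilde\nu}{d\gamma}=\frac{\operatorname{tr}\Sigma-n-\log\det\Sigma}2=-\frac W2-\frac12\log\det\Sigma.$$
Hence $\sqrt{\det\Sigma}\ge e^{-\lambda}$. Also $W\le\lambda$, because $\mathrm{KL}(\nu\|\gamma)\ge0$. By (F2), $\Sigma^{-1}\succeq I$. Therefore
$$\frac{d\gamma}{d\tilde\nu}(\xi)=\sqrt{\det\Sigma}\,\exp\big(\tfrac12\xi^\top(\Sigma^{-1}-I)\xi\big)\ge e^{-\lambda}.$$

**Step 2 (Choice of $t$).** Set $t_i=\sqrt{2\ell\,v_i^\top\Sigma v_i}$. By (F1) and (F3), $t_i\le2\sqrt\ell\,\mathbb E_\nu|\langle v_i,\xi\rangle|$. So $\sum_ia_it_i\le2\sqrt\ell\,W\le2\sqrt\ell\,\lambda$.

By (F4), the set in the statement has $\tilde\nu$-measure at least $(1-e^{-\ell})^m\ge\exp(-2me^{-\ell})$. Step 1 completes the proof. ∎

**Proof of Theorem 3.** Part (a) is trivial if $\gamma(C)=0$ or $C=\mathbb R^n$. Otherwise discard the constant inequalities, which can only decrease $m$. Up to a null set,
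$$C=\{\xi:\langle v_i,\xi\rangle\le b_i,\ i\le m\},\qquad v_i\neq0.$$
Define
$$\phi(t)=\log\gamma\{\xi:\langle v_i,\xi\rangle\le t_i,\ i\le m\},\qquad t\in\mathbb R^m.$$
This function is nondecreasing in each coordinate, and it is concave by (F1). Since $e^\phi$ is continuous, the set where $\phi$ is finite is open.

**Step 1 (Tangent at a dilate).** Put $b'=b/(1+\eta)$. Then $e^{\phi(b')}=\Pr((1+\eta)U\in C)>0$. So $\phi$ has a supergradient $a$ at $b'$, and monotonicity gives $a\ge0$:
$$\phi(t)\le\phi(b')+\langle a,t-b'\rangle\qquad\text{for all }t.\tag{2}$$
The event $U\pm\tau V\in C$ says that $\langle v_i,U\rangle\le b_i-\tau|\langle v_i,V\rangle|$ for all $i$. Condition on $V$, apply (2), and use $b-b'=\eta b'$. This gives
$$\log\Pr(U\pm\tau V\in C)\le\phi(b')+\eta\langle a,b'\rangle-\lambda,\tag{3}$$
where $\lambda=-\log\mathbb E\exp(-\tau\sum_ia_i|\langle v_i,V\rangle|)\ge0$.

**Step 2 (Second use of the tangent).** Take $t$ from Lemma 1, applied with weights $\tau a_i$. By (2),
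$$\langle a,b'\rangle\le\phi(b')-\phi(t)+\langle a,t\rangle\le\phi(b')+2me^{-\ell}+\lambda\Big(1+\frac{2\sqrt\ell}\tau\Big).$$
We have $\eta(1+2\sqrt\ell/\tau)\le\frac13+\frac23=1$. So the right side of (3) is at most $(1+\eta)\phi(b')+2\eta me^{-\ell}$. This proves (a).

**Step 3 (Summing over cells).** Take $\ell=\log(4+4m/H)>1$, so that $2me^{-\ell}\le H/2$. Put
$$\pi_C=\Pr\big((1+\eta)U/\sqrt{1+\tau^2}\in C\big).$$
Disjointness gives $\sum_C\pi_C\le1$. Part (a), applied to $\sqrt{1+\tau^2}\,C$, gives $S_\tau(C)\le e^{\eta H/2}\pi_C^{1+\eta}$. Multiply this by $S_\tau(C)^\eta\le\gamma(C)^\eta\le e^{-\eta H}$ and take the $(1+\eta)$-th root:
$$S_\tau(C)\le\pi_C\exp\Big(-\frac{\eta H}{2(1+\eta)}\Big)\le\pi_C\exp\Big(-\frac{\tau H}{8\sqrt\ell}\Big).$$
Summing proves (b). ∎

**Proof of Corollary 2.** Put $\tau=1/(2r)$, $\ell=\log m$, $\eta=\tau/(3\sqrt\ell)$ and $s=r/\sqrt{4d/3}$. For a fixed partition let $\pi_C=\Pr(s(1+\eta)U\in C)$. Theorem 3(a) and Jensen's inequality give
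$$\sum_C\Pr\big(s(U\pm\tau V)\in C\big)\le e^{2\eta}\sum_C\pi_C^{1+\eta}\le\Big(e^2\sum_C\pi_C^2\Big)^\eta.$$
By the Chernoff bound, each of the events $\chi_d^2>4d/3$ and $\chi_d^2<2d/3$ has probability at most $\delta$.

The points $s(U\pm\tau V)$ are at distance $\|V\|/\sqrt{4d/3}$. So the left side, averaged over the partition, is at least $(1-\delta)p_1$.

The sum $\sum_C\pi_C^2$ is the collision probability of two independent copies of $s(1+\eta)U$. Their distance is distributed as $(1+\eta)r\sqrt{3\chi^2_d/(2d)}$. So the average of this sum is at most $p_2+\delta$. A second use of Jensen's inequality finishes the proof. ∎

## B Derivation of the Flip Bound

Features are selected by absolute value, so the region with a given support need not be convex. It splits into as many as $2^K$ polyhedra, one for each sign pattern, and a factor $2^K$ would destroy the bound at small noise. We avoid this loss by showing that the signs can be guessed from a short list.

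**Lemma 2 (Guessing a Cell).** Let $X,Z\sim\gamma$ be independent, and let $\mathcal C$ be a finite family of disjoint measurable sets. Let $\widehat C\in\mathcal C\cup\{\emptyset\}$ be a measurable function of $Y=X+\sigma Z$. Then, with $\tau=\sigma/\sqrt{2+\sigma^2}$,
$$\Pr(X\in\widehat C)\le\Big(\sum_{C\in\mathcal C}S_\tau(C)\Big)^{1/2}.$$

**Proof of Lemma 2.** Let $q_C=\Pr(X\in C\mid Y)$. The left side is at most $\mathbb E\max_Cq_C\le(\sum_C\mathbb Eq_C^2)^{1/2}$. Two conditionally independent draws of $X$ given $Y$ are jointly Gaussian, each standard, with correlation $1/(1+\sigma^2)=(1-\tau^2)/(1+\tau^2)$. Hence $\mathbb Eq_C^2=S_\tau(C)$. ∎

The next lemma is a Gaussian form of the perceptron covering argument (see Zhang, 2002).

**Lemma 3 (Short List for the Noise).** Let $e_1,\dots,e_k$ be vectors of norm at most $1$, let $\lambda\ge0$, and put $t=2\sqrt{\log2k}$. There is a deterministic set $\mathcal T$ of at most $2e^\lambda$ vectors such that, for $Z\sim\gamma$,
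$$\Pr\big(\exists h\in\mathcal T:\ \max_i|\langle e_i,Z-h\rangle|<t\big)\ge1-e^{-\lambda}.$$

**Proof of Lemma 3.** Start with $h=0$. While some index $i$ and sign $\epsilon$ satisfy $\epsilon\langle e_i,Z-h\rangle\ge t$, replace $h$ by $h+\epsilon te_i$. Each update raises $\Psi(h)=\langle h,Z\rangle-\|h\|^2/2$ by at least $t^2/2$.

After $j$ updates, $h$ is one of at most $(2k)^j$ fixed vectors, and each of these has $\mathbb Ee^{\Psi(h)}=1$. So at least $j$ updates occur with probability at most $(2k)^je^{-jt^2/2}=(2k)^{-j}$.

Take $j=\lfloor\lambda/\log2k\rfloor+1$, and let $\mathcal T$ consist of the sums of fewer than $j$ terms $\pm te_i$. Then $(2k)^{-j}\le e^{-\lambda}$ and $|\mathcal T|\le2(2k)^{j-1}\le2e^\lambda$. ∎

**Proof of Theorem 1.** Condition on $\omega$ throughout. Put $H=R/64$ and $\tau=\sigma/\sqrt{2+\sigma^2}\ge\sigma/\sqrt3$. Write $s(\xi)=Pf_0+PA\xi$, so that
$$Pf(w)=s(X),\qquad Py=s(X+\sigma Z)+Pg_0.$$

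**Step 1 (Pivot rows).** Let $q_1,\dots,q_k$ be the rows of $PA$. Repeatedly choose the row farthest from the span of those already chosen. Stop after $2K$ choices, or earlier if all rows lie in the span. Call the resulting span $E$.

Write $X=X_0+X_1$ and $Z=Z_0+Z_1$ along $E\oplus E^\perp$. Let $r_i$ be the projection of $q_i$ onto $E^\perp$, and let $\Delta=\max_i\|r_i\|$.

Suppose $\Delta>0$. Then there are $2K$ distinct pivots, each at distance at least $\Delta$ from the span of the earlier ones. Given the earlier pivot activations, the next activation $s_i(X)$ is Gaussian with standard deviation at least $\Delta$. It therefore lies in $[-\Delta/12,\Delta/12]$ with conditional probability at most $1/12$.

At least $K$ pivot activations lie in this interval with probability at most $\binom{2K}K12^{-K}\le3^{-K}$. Otherwise at least $K$ activations lie outside it. So, with probability at least $1-3^{-K}$,
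$$|s_i(X)|>\Delta/12\qquad\text{for all }i\in J_w.\tag{4}$$

**Step 2 (Few supports give little gain).** Fix a $K$-set $J$, and let $G_J$ be the gain when the decoder receives $I_JPy$. Let $\Pi_J$ be the projection onto $E_J=\operatorname{span}\{r_i:i\in J\}$. The vector $F=B^\top(D(I_JPy)-x_0)$ is a function of $(X_0,\Pi_JX_1,Z)$.

Let $\hat F$ be the unit vector along the component of $F$ orthogonal to $E\oplus E_J$, or zero if that component vanishes. Using $\|B\|_{\rm op}\le1$, and then completing the square in each of the three orthogonal components, we get
$$G_J\le2\langle X,F\rangle-\|F\|^2\le\|X_0\|^2+\|\Pi_JX_1\|^2+\langle X_1,\hat F\rangle^2.$$
Given $(X_0,\Pi_JX_1,Z)$, the last inner product is standard normal or zero. Thus
$$\mathbb E[e^{G_J/6}\mid X_0]\le e^{\|X_0\|^2/6}(3/2)^{(K+1)/2}.$$

Let $\mathcal J(X_0)$ be any family of at most $e^H$ supports determined by $X_0$. Apply Markov's inequality and a union bound given $X_0$, and then use $\dim E\le2K$:
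$$\Pr(J_y\in\mathcal J(X_0),\ G\ge R)\le e^{H-R/6}(3/2)^{2K}\le e^{H-R/32}=e^{-H}.\tag{5}$$
The second inequality uses $K\le R/6$ and $\frac16-\frac13\log\frac32>\frac1{32}$.

Call $J$ *heavy* if $\Pr(J_w=J\mid X_0)>e^{-H}$, and *light* otherwise. There are at most $e^H$ heavy supports. So (5) gives
$$\Pr(J_y=J_w,\ G\ge R)\le e^{-H}+p_*,\qquad p_*:=\Pr(J_y=J_w,\ J_w\text{ light}).\tag{6}$$

If $\Delta=0$, then $X_0$ determines $J_w$, and $p_*=0$. If $H\ge K\log k$, then (5) applies to the family of all supports. In both cases the probability in the theorem is at most $e^{-H}$, which suffices because $\psi\le3$. From now on assume $\Delta>0$ and $H<K\log k$.

Given $(X_0,Z_0)$, the vectors $X_1,Z_1$ are independent standard Gaussians on $E^\perp$. Moreover, $J_y$ is then a function of $Y_1=X_1+\sigma Z_1$.

**Step 3 (Large noise).** Suppose $\sigma>1/(24\sqrt{\log2k})$. Given $(X_0,Z_0)$, apply Lemma 2 and (1) to the regions of $E^\perp$ on which $J_w$ equals a given light support, using $J_y$ as the guess. This gives $p_*\le e^{-\tau^2H/2}\le e^{-\sigma^2H/6}$. In this range $\psi\le35\sigma^2$, so (6) proves the claim.

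**Step 4 (Small noise).** Suppose $\sigma\le1/(24\sqrt{\log2k})$, and put
$$\lambda=\frac{\sigma H}{112\sqrt{\log2k}}.$$
Then $\lambda\le H$. Also $\lambda\le K$, because $H<K\log k$.

For a light support $J$ and signs $\epsilon\in\{\pm1\}^J$, let $C_{J,\epsilon}$ be the set of $\xi\in E^\perp$ for which $s=s(X_0+\xi)$ has $J(s)=J$ and $\epsilon_is_i>0$ for all $i\in J$. This set is defined by the inequalities
$$\epsilon_is_i>0,\qquad \epsilon_is_i\ge s_j,\qquad \epsilon_is_i\ge -s_j\qquad(i\in J,\ j\notin J),$$
some of which the tie rule makes strict. There are $K+2K(k-K)\le k^2$ of them. So the sets $C_{J,\epsilon}$ are disjoint $k^2$-polyhedra, each of measure at most $e^{-H}$.

Since $H\ge3/32$ and $k\ge2$, we have $4+4k^2/H\le(2k)^4$. By Lemma 2 and Theorem 3(b), any guess among these cells based on $(X_0,Z_0,Y_1)$ contains $X_1$ with probability at most
$$\exp\Big(-\frac{\tau H}{32\sqrt{\log2k}}\Big)\le e^{-2\lambda}.\tag{7}$$

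Apply Lemma 3 on $E^\perp$ to $Z_1$, with $e_i=r_i/\Delta$. For each $h\in\mathcal T$, guess the support $J_y$ together with the signs on $J_y$ of
$$\hat s^h=s(X_0+Y_1-\sigma h).$$
If this is not one of the cells, guess $\emptyset$. With probability at least $1-e^{-\lambda}$, some $h\in\mathcal T$ satisfies, for all $i$,
$$|\hat s_i^h-s_i(X)|=\sigma|\langle r_i,Z_1-h\rangle|<2\sigma\Delta\sqrt{\log2k}\le\Delta/12.$$
If in addition (4) holds and $J_y=J_w$ is light, then this guess contains $X_1$. A union bound over $\mathcal T$ and (7) give
$$p_*\le3^{-K}+e^{-\lambda}+2e^\lambda e^{-2\lambda}\le4e^{-\lambda}.$$

**Conclusion.** At small noise, (6) is therefore at most $5e^{-\lambda}$. In this range $\psi\le2\sigma/\sqrt{\log k}$, and $\log2k\le2\log k$. Hence $\lambda\ge c_0R\psi$ for an absolute constant $c_0>0$. ∎

## C Construction of Matching Encoders

Below, $C_2,\dots,C_5$ are absolute constants.

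**Lemma 4 (Independent Activations).** Let $k\ge K^2$, with $k$ larger than an absolute constant. Let $(\xi_i,\xi_i')_{i\le k}$ be independent pairs of jointly Gaussian standard normals with correlation $\cos\alpha$, where $0\le\alpha\le\pi/2$. With probability at least
$$\tfrac16\exp\big(-C_2K(\alpha\sqrt{\log k}+\alpha^2\log k)\big),$$
we have $J(\xi)=J(\xi')$ and $\xi_i\xi_i'\ge\frac12\log k$ for all $i\in J(\xi)$.

**Proof of Lemma 4.** Write $\xi_i'=\xi_i\cos\alpha+\zeta_i\sin\alpha$, where the $\zeta_i$ are independent standard normals, independent of $\xi$.

**Step 1 (The cutoff).** Let $\theta$ be the $(K+1)$-th largest $|\xi_i|$. Put $\beta=2\bar\Phi(\theta)$, where $\bar\Phi$ is the normal tail. Then $\beta$ is a uniform order statistic with mean $(K+1)/(k+1)\le2K/k$.

By Markov's inequality and a union bound, with probability at least $1/2$ we have $\beta\le8K/k$ and $\theta\le2\sqrt{\log k}$. On this event $\beta\le8/\sqrt k$. For large $k$ this implies $\beta\le1/4$ and $\theta^2\ge\frac12\log k\ge1$.

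Condition on such a $\theta$, on the index attaining it, and on $J(\xi)$. The pairs remain independent. Apart from the cutoff pair, each is conditioned only on $|\xi_i|>\theta$ or on $|\xi_i|<\theta$.

**Step 2 (One pair).** For this fixed $\theta$ and a fresh pair $(\xi_0,\xi_0')$, put $\kappa=\Pr(\xi_0'>\theta\mid\xi_0>\theta)$. Requiring $\zeta_0>\theta\tan(\alpha/2)$ shows that $\kappa\ge\bar\Phi(\alpha\theta)$.

For a second bound, use polar coordinates for $(\xi_0,\zeta_0)$. On each circle of radius greater than $\theta$, the events $\xi_0>\theta$ and $\xi_0'>\theta$ are arcs that differ by a rotation through $\alpha$. Hence
$$\Pr(\xi_0>\theta\ge\xi_0')\le\frac\alpha{2\pi}e^{-\theta^2/2}.$$
Since $\bar\Phi(\theta)\ge e^{-\theta^2/2}/(2\theta\sqrt{2\pi})$ for $\theta\ge1$, we get $1-\kappa\le\alpha\theta$.

Use the second bound when $\alpha\theta\le1/2$, and the first otherwise. This gives
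$$\log(1/\kappa)\le C_3(\alpha\theta+\alpha^2\theta^2).\tag{8}$$

**Step 3 (All pairs).** Each active coordinate keeps its sign and stays above $\theta$ in absolute value with probability $\kappa$. The cutoff coordinate has $|\xi_i'|\le\theta$ with probability at least $\Pr(-1\le\zeta_0\le0)\ge1/3$.

Each remaining coordinate, by exchangeability of the pair, rises above $\theta$ in absolute value with probability at most
$$\frac{\beta(1-\kappa)}{1-\beta}\le\frac43\beta(1-\kappa)\le\frac13.$$
None of them does so with probability at least $e^{-2k\beta(1-\kappa)}\ge e^{-16K(1-\kappa)}\ge\kappa^{16K}$.

These events together imply the conclusion, and they have conditional probability at least $\frac13\kappa^{17K}$. Step 1 and (8) finish the proof. ∎

**Proof of Theorem 2.**

**Step 1 (Random encoder).** Put $M=K\log k$. Assume first that $d\ge C_5M$, with $C_5$ chosen below. Let $P$ have independent standard normal entries.

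With probability at least $1/2$, we have $\|X\|^2,\|Z\|^2\in[0.9d,1.1d]$ and $|\langle X,Z\rangle|\le0.1d$. Fix such $X$ and $Z$. Then $y=X+\sigma Z$ satisfies $\|y\|^2\le3d$ and $\langle X,y\rangle\ge0.8d$. The angle $\alpha$ between $X$ and $y$ is acute, and $\alpha\le\tan\alpha\le2\sigma$.

Lemma 4 applies to $\xi=PX/\|X\|$ and $\xi'=Py/\|y\|$. Its event has probability at least
$$p=\tfrac16e^{-C_4M\psi(\sigma,k)}\ge\tfrac16e^{-2C_4M}.$$
We also require, for every $K$-set $J$, that
$$\sum_{i\in J}(\xi_i')^2\le C_5M,\qquad\|I_JP\|_{\rm op}\le3\sqrt d.$$
There are at most $e^M$ such sets. By the chi-square moment formula and (F5), these requirements fail with probability at most $e^M(2^{K/2}e^{-C_5M/4}+e^{-d/2})$. This is at most $p/2$ when $C_5$ is large enough.

**Step 2 (Linear decoder).** Take $D(u)=\mu P^\top u$ with $\mu=1/(108C_5d)$. On the events of Step 1 there is no flip. Since $u=\|y\|I_{J_y}\xi'$ and $\|X\|\|y\|\ge d/2$,
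$$G=2\mu\langle PX,u\rangle-\mu^2\|P^\top u\|^2\ge\frac{\mu dM}2-27C_5\mu^2d^2M=\frac M{432C_5}.$$
Put $c_1=1/(864C_5)$. Averaging over $X$, $Z$ and $P$ shows that some fixed $P$ satisfies
$$\Pr(J_y=J_w,\ G\ge2c_1K\log k)\ge\tfrac1{24}\exp\big(-C_4K\log k\cdot\psi(\sigma,k)\big).\tag{9}$$

**Step 3 (General $R$).** Let $K'=\lceil R/(c_1\log k)\rceil\le K$ and $k'=k-K+K'$. Then $k'\ge (K')^2$ and $k'\ge k/2\ge\sqrt k$. Consequently,
$$2c_1K'\log k'\ge R,\qquad K'\log k'\le2R/c_1,\qquad\psi(\sigma,k')\le\sqrt2\,\psi(\sigma,k).$$
For $C_1$ large enough, $d\ge C_1R$ implies $d\ge C_5K'\log k'$. So (9) applies with $(K',k')$ in place of $(K,k)$.

Append $K-K'$ encoder rows equal to $(\Lambda,0,\dots,0)$, and give them zero decoder columns. As $\Lambda\to\infty$, with probability tending to one all appended rows are active for both $X$ and $y$. On that event, the other active features and the decoder output are those of the smaller encoder. A sufficiently large $\Lambda$ therefore gives probability at least $\frac1{25}e^{-C_1R\psi(\sigma,k)}$, after enlarging $C_1$ if necessary. ∎
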